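# Dynamic Event-Triggering with Unsquared Norms: The Worst-Case Safe Threshold under Matched Uncertainty Scales as the $n$-th Power of the Static One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Riccati-based robust controller for an $n$-dimensional linear system with matched uncertainty certifies a relative threshold $\mu_s$ for static event-triggering. This paper asks how much of that threshold survives under the dynamic rule of Tripathy, Kar and Paul, whose filter integrates unsquared norms. For $\mu_s\le1$, every threshold $\mu\le(10^{-5}\mu_s)^n$ gives exponential stability under arbitrary time variation of the uncertainty, whatever the conditioning of the plant. The exponent $n$ is sharp. For $n\ge2$ and $\mu_s\le1/16$, there are a single-input plant, filter parameters and a scalar uncertainty signal for which the sampled loop diverges at $\mu=60\mu_s^n$. For $n\ge3$ and small $\mu_s$, divergence also occurs at thresholds of order $\mu_s^{n-1}$ with an arbitrarily small trigger weight $\theta$. Under constant uncertainty, $\mu<\mu_s/n$ is enough for stability.

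## I. Introduction

An event-triggered controller holds its input until the sampling error $e$ becomes too large. The static rule of Tabuada [2] enforces $\|e\|\le\mu\|x\|$ at every instant. The dynamic rule of Girard [3] stores unused margin in a filter and enforces an inequality only on average. Tripathy, Kar and Paul [1] combined both rules with Lin's optimal control approach to robust design [4]. Their dynamic rule has an unusual feature: the Lyapunov function is quadratic, but the filter integrates $\mu\|x\|-\|e\|$. Theorem 4 of [1] asserts that the static threshold is still stabilizing for this rule.

Squaring the norms changes nothing in a static rule. In a dynamic rule it turns an $L_1$ constraint on the error into an $L_2$ constraint. It is therefore natural to ask what omitting the squares costs.

Existing results give sufficient conditions in which the filter matches the stability certificate. Girard [3] builds the filter from the supply rate of an input-to-state stability (ISS) Lyapunov function. Dolk, Borgers and Heemels [5] and Ghodrat and Marquez [6] obtain $L_p$ guarantees from dissipation inequalities suited to the exponent $p$. Zhang and Li [7] treat quadratic rules for uncertain plants by $L_2$ small-gain arguments. Applied to the square root of the Riccati function, the Lyapunov approach certifies the rule of [1] for $\mu<\mu_s/\sqrt{\operatorname{cond}S}$, where $S$ is the Riccati solution. That bound can be arbitrarily small for fixed $n$ and $\mu_s$. It does not show whether any loss really occurs, or whether a threshold depending only on $n$ and $\mu_s$ exists. This paper settles both points.

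Three earlier ideas are used. For a time-invariant system, the $L_1$ gain exceeds the $H_\infty$ norm by at most a factor linear in the order [8], [9]. The constant-uncertainty result below is an instance of that argument. All-pass cascades with widely separated poles, the classical extremal examples for that comparison, appear in the counterexamples. Finally, the counterexample to the sharp exponent steers an expanding map by a small perturbation, in the spirit of targeting in chaotic systems [10].

#### Summary of contribution

- For $\mu_s\le1$, the threshold $(10^{-5}\mu_s)^n$ is safe under time-varying matched uncertainty, independently of $\operatorname{cond}S$ (Theorem 1).
- For $n\ge2$ and $\mu_s\le1/16$, the threshold $60\mu_s^n$ is unsafe for some plant and filter parameters (Theorem 2). The diverging solution is produced by the actual sample-and-hold error. In particular, Theorem 4 of [1] fails in every dimension $n\ge2$.
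- For $n\ge3$, restricting $\theta$ to the small values suggested in [1] does not repair the rule (Theorem 3).

#### Organization of paper

Section II states the problem. Section III derives safe thresholds, and Section IV constructs diverging loops. Section V compares the rules and Section VI concludes. Two longer proofs are given in the appendices.

#### Notation

$\|\cdot\|$ is the Euclidean or induced norm, and $\operatorname{cond}S=\lambda_{\max}(S)/\lambda_{\min}(S)$. For a Hermitian $M\ge0$, put $|v|_M=(v^*Mv)^{1/2}$. The most recently transmitted value of a signal $x$ is $\hat x$.

## II. Preliminaries & problem statement

### A. Preliminaries

*1) Robust design.* Consider

$$\dot x=Ax+B\big(u+\phi(t)x\big),\qquad \phi(t)^TR\,\phi(t)\le F,\qquad x\in\mathbb R^n, \tag{1}$$

with $R>0$ and $F\ge0$. A measurable $\phi$ satisfying this bound is called *admissible*. A *design* consists of these data together with $Q>0$ and $S>0$ such that

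$$SA+A^TS+F+Q-SBR^{-1}B^TS=0,\qquad K=-R^{-1}B^TS\ne0. \tag{2}$$

The input is $u=K\hat x$, where $\hat x=x(t_k)$ on $[t_k,t_{k+1})$. Put $e=\hat x-x$, $V=x^TSx$ and $q=\lambda_{\min}(Q)$. Since $SB=-K^TR$,

$$\dot V\le-x^TQx-\big(\|R^{1/2}Kx\|-\|F^{1/2}x\|\big)^2+2\|SBK\|\|x\|\|e\|. \tag{3}$$

Hence the static rule is stabilizing for every $\mu$ below

$$\mu_s=\frac{q}{2\|SBK\|}. \tag{4}$$

In [1], the threshold is $\sigma\lambda_{\min}(Q_1)/(2\|SBK\|)$, with $\sigma\in(0,1)$ and a matrix $Q_1\ge Q$. The thresholds allowed there thus include all of $(0,\mu_s)$.

*2) Dynamic rule.* For $\mu,\lambda,\theta>0$, $t_0=0$ and $\eta(0)\ge0$, the rule of [1] is

$$\begin{aligned}\dot\eta&=-\lambda\eta+\mu\|x\|-\|e\|,\\ t_{k+1}&=\inf\{t>t_k:\ \eta+\theta(\mu\|x\|-\|e\|)\le0\}.\end{aligned} \tag{5}$$

If $x(t_k)=0$, the state stays at zero and no further event is generated.

As in [3], $\dot\eta\ge-(\lambda+1/\theta)\eta$, so $\eta\ge0$. An event therefore requires $\|e\|\ge\mu\|x\|$, and hence $\|e\|\ge\mu\|\hat x\|/(1+\mu)$. Between events $\|\dot e\|\le C(\|\hat x\|+\|e\|)$ for a constant $C$. Inter-event times thus have a positive lower bound, whether or not the loop is stable. Integrating (5) gives

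$$\eta(t)+\lambda\int_s^t\eta+\int_s^t\|e\|=\eta(s)+\mu\int_s^t\|x\|. \tag{6}$$

*3) Small-gain test.* Let $\Phi$ be the transition matrix of $A+B(K+\phi(t))$, and let

$$\Gamma=\sup_{s\ge0,\ \|v\|=1}\int_s^\infty\|\Phi(t,s)BKv\|\,dt .$$

**Lemma 1.** *If $\mu\Gamma<1$, the origin $(x,\eta)=0$ is globally exponentially stable.*

*Proof.* By (3), $\Phi$ decays exponentially. Variation of constants and (6) give

$$\int_s^t\|x\|\le C\|x(s)\|+\Gamma\eta(s)+\mu\Gamma\int_s^t\|x\|.$$

With $U=\|x\|+\eta$, this and (6) yield $\int_s^\infty(U+\|e\|)\le C_1U(s)$. Since $|\dot U|\le C(U+\|e\|)$, also $U(t)\le C_2U(s)$ for all $t\ge s$. Therefore $(t-s)U(t)\le C_1C_2U(s)$, so $U$ halves within a fixed time. ∎

When $e=0$, (3) gives $\frac{d}{dt}\sqrt V\le-q\|x\|/(2\sqrt{\lambda_{\max}(S)})$. Also $\|S^{1/2}BK\|\le\|SBK\|/\sqrt{\lambda_{\min}(S)}$. Thus

$$\Gamma\le\sqrt{\operatorname{cond}S}\,/\mu_s, \tag{7}$$

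which is the bound mentioned in the introduction. For $n=1$ it shows that every $\mu<\mu_s$ is safe.

### B. Problem description and statement

The proof of Theorem 4 in [1] uses $V+\eta$ as a Lyapunov function. The term $-\|e\|$ in $\dot\eta$ has degree one, so it cannot cancel the degree-two error term in (3). The threshold has to be determined in another way.

**Problem statement:** Let $\mu_n^*(m)$ be the supremum of those $\bar\mu$ for which (1), (2), (5) is globally exponentially stable for every $n$-dimensional design with $\mu_s=m$, every admissible $\phi$, all $\lambda,\theta>0$ and all $\mu\in(0,\bar\mu]$. Is $\mu_n^*(m)$ positive, and how does it depend on $n$ and $m$?

## III. Safe thresholds for the dynamic rule

The main tool converts a quadratic dissipation inequality into an $L_1$ bound that does not involve the time constants.

**Lemma 2.** *Let $G\in\mathbb C^{n\times n}$ be Hurwitz with $M=-(G+G^*)\ge0$. Let $0<\delta\le1$ and $M\le N\le M/\delta$. Suppose $\Delta(t)$ is measurable and, for all $v,w,t$,*

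$$|v^*\Delta w|\le|v|_M|w|_M,\qquad 2\operatorname{Re}v^*(G+\Delta)v\le-\delta|v|_N^2 . \tag{8}$$

*If $\dot\xi=(G+\Delta)\xi$ and $|v^*\xi(0)|\le|v|_M$ for all $v$, then*

$$\int_0^\infty|\xi|_N\,dt\le(25000/\delta)^n .$$

*Proof.* See Appendix A. ∎

**Theorem 1.** *For every design and all $\lambda,\theta>0$, the rule (5) is globally exponentially stabilizing in each of the following cases:*

1. *$\phi$ is admissible and constant, and $\mu<\mu_s/n$.*
2. *$\phi$ is any admissible function, $\mu_s\le1$, and $\mu\le(10^{-5}\mu_s)^n$.*

*Proof.* By Lemma 1 it suffices to bound $\Gamma$.

*Case 1.* Put $G=S^{1/2}(A+BK+B\phi)S^{-1/2}$. By (3), $G+G^T\le-qS^{-1}$. Hence the squared Frobenius norms of $S^{-1/2}e^{Gt}$ and $e^{Gt}S^{-1/2}$ each have integral at most $n/q$. Since

$$\Phi(2t,0)BK=(S^{-1/2}e^{Gt})(e^{Gt}S^{-1/2})SBK,$$

the Cauchy–Schwarz inequality gives

$$\Gamma\le2n\|SBK\|/q=n/\mu_s. \tag{9}$$

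*Case 2.* Put $\xi=S^{1/2}x$, $G=S^{1/2}(A+BK)S^{-1/2}$ and $\Delta=S^{1/2}B\phi S^{-1/2}$. Write $k=\|R^{1/2}Kx\|$ and $f=\|F^{1/2}x\|$. By (2),

$$|\xi|_M^2=k^2+f^2+|x|_Q^2 .$$

The first condition in (8) follows from $SB=-K^TR$.

Define $N$ by $|\xi|_N^2=|\xi|_M^2+|x|_Q^2/\mu_s$. We have $k^2\le\|SBK\|\|x\|^2\le|x|_Q^2/(2\mu_s)$ and $f^2\le2(k-f)^2+2k^2$. Therefore

$$|\xi|_N^2\le\frac4{\mu_s}\big(|x|_Q^2+(k-f)^2\big).$$

By (3), the second condition in (8) holds with $\delta=\mu_s/4$. Also $N\le M/\delta$.

If $x(s)=BKv$ with $\|v\|=1$, then $|w^*\xi(s)|\le\|SBK\|^{1/2}|w|_M$ for all $w$. Moreover $\|x\|\le(2\|SBK\|)^{-1/2}|\xi|_N$. Lemma 2 now gives $\Gamma\le2^{-1/2}(10^5/\mu_s)^n$. ∎

## IV. Destabilizing thresholds for the dynamic rule

**Theorem 2.** *Let $n\ge2$, $0<m\le1/8$ and $60m^n\le\mu\le1/4$. There are an $n$-dimensional single-input design with $\mu_s=m$, parameters $\lambda,\theta>0$, and an admissible $\phi(t)=p(t)\phi_0$, with $p$ piecewise continuous and $|p|\le1$, for which a solution of (1), (2), (5) satisfies*

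$$\|x(kT)\|\ge c\,2^k,\qquad k=0,1,2,\dots,$$

*for some $c,T>0$.*

The loop is homogeneous, so the initial condition of this solution can be taken arbitrarily small. Theorems 1 and 2 answer the problem.

**Corollary 1.** *For $n\ge2$ and $0<m\le1/16$,*

$$(10^{-5}m)^n\le\mu_n^*(m)\le60\,m^n .$$

To see the idea of the proof, regard $\eta$ as credit. The uncertainty spends credit of order $m$ to charge the fastest of $n-1$ filter stages. Each stage in turn multiplies the integral of the state by $1/m$. The trigger then receives credit $\mu m^{-(n-1)}$, which exceeds the expense when $\mu$ is a large enough multiple of $m^n$.

### A. The plant

Put $r=n-1$, $\delta=3m/2$ and $\rho=1-\delta\ge13/16$. For positive $\varepsilon,h,\alpha_1,\dots,\alpha_r$, consider

$$\begin{aligned}\varepsilon\dot x_1&=u+w,& w&=\rho\,p(t)\,y,\quad |p|\le1,\\ \dot z_j&=\alpha_j(v_{j-1}-z_j),& v_j&=v_{j-1}-2z_j\quad(1\le j\le r),\end{aligned} \tag{10}$$

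where $v_0=x_1$ and $y=v_r$. Thus $y=x_1+g$ with $g=-2\sum_jz_j$. Each stage has transfer function $(s-\alpha_j)/(s+\alpha_j)$. The state vector is $x=(x_1,hz)$. Choosing $p$ amounts to choosing $w$ subject to $|w|\le\rho|y|$.

**Lemma 3.** *Given the $\alpha_j$, for all small $h\le1$ and every $\varepsilon>0$, the plant (10) has a design with $u=-\hat x_1$ and $\mu_s=m$.*

*Proof.* Write the cascade as $\dot z=A_fz+b_fx_1$, and let $P>0$ solve $A_f^TP+PA_f=-I$. We have $\frac{d}{dt}\sum_j2z_j^2/\alpha_j=x_1^2-y^2$. Take $R=1$ and

$$x^TSx=\varepsilon x_1^2+\rho^2\sum_j2z_j^2/\alpha_j+\nu z^TPz .$$

Then $B^TSx=x_1$ and $\|SBK\|=1$. The matrix $D=SBB^TS-SA-A^TS$ satisfies

$$x^TDx\ge\rho^2y^2+\big(1-\rho^2-2\nu\|Pb_f\|^2\big)x_1^2+\tfrac\nu2\|z\|^2 .$$

Since $1-\rho^2>2m$, the right side is at least $\rho^2y^2+2m\|x\|^2$ when $\nu>0$ is small and $4mh^2\le\nu$. Take $Q=2mI$ and $F=D-Q$. ∎

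### B. A growing reference cycle

In the next lemma, $a$ is the intended value of $\hat x_1$ and $b$ is the intended value of $x_1$.

**Lemma 4.** *There are rates $\alpha_j$, a number $\gamma\in\{-2,2\}$, a partition $0=s_0<\dots<s_J=T$, step functions $a,b$ with values $a_i,b_i$ on $[s_i,s_{i+1})$, and a response $z^\circ$ of the cascade to the input $b$, such that $z^\circ(T)=\gamma z^\circ(0)\neq0$. With $g^\circ=-2\sum_j z_j^\circ$, they satisfy:*

- **(H1)** *$\rho|b_i+g^\circ(t)|>|a_i|$ at $t=s_{i+1}$. If $a_i\ne0$, this holds on all of $[s_i,s_{i+1}]$.*
- **(H2)** *If $b_i\ne a_i$, then $\rho|a_i+g^\circ(s_i)|>|a_i|$, and $b_i-a_i$ has the sign of $a_i+g^\circ(s_i)$.*
- **(H3)** *$\int_0^T|a-b|\le19\delta$ and $\int_0^Tb=m^{-r}$. On the last interval $a=b=0$.*

*Proof.* We start the cascade at zero and add stages one at a time. Condition (H2) at time $0$ is postponed to Step 4.

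*Step 1: charging the first stage.* Use a single stage with $\alpha_1=1$. Choose an even $l$ with $Z_0=2^{-l}\le\delta/2$. Apply $a=0$, $b=4Z_0$ until $z_1=Z_0$. This takes time at most $1/3$, and (H1) holds at the end.

Next, starting from $z_1=-Z$, apply

$$a=Z/\delta,\qquad b=a+6Z$$

until $z_1=2Z$. Here $Z$ may have either sign. Conditions (H1) and (H2) both follow from $\rho(|a|+2|Z|)>|a|$, which holds because $\rho>1/2$. Since $|\dot z_1|\ge|Z|/\delta$, the step lasts at most $3\delta$.

After $l$ such steps $z_1=1$. The values $|Z|$ sum to less than one, so up to this time

$$\int|a-b|\le18\delta+\tfrac43Z_0\le19\delta,\qquad \Big|\int b-1\Big|=\Big|\int z_1\Big|\le7\delta .$$

From now on $a=b$.

*Step 2: a discharge profile.* For any $\Theta\in(0,2\rho/\delta)$, there is a Lipschitz $\chi\ge0$ on a compact interval such that

$$\chi(0)=0,\qquad \int\chi=\Theta,\qquad \chi<\rho(2\zeta-\chi), \tag{11}$$

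where $\dot\zeta=\chi-\zeta$ and $\zeta(0)=1$. To see this, take $\chi=\min\{\kappa t,\bar k\}\,\zeta$ with $\bar k<2\rho/(1+\rho)$. As $\kappa\to\infty$, its integral over $[0,\infty)$ tends to $\bar k/(1-\bar k)$, which can be made arbitrarily close to $2\rho/\delta$. Stop when the integral reaches $\Theta$.

For $m\le1/8$ we have $0<1/m-1\pm7\delta<2\rho/\delta$. We may therefore append to Step 1 a profile $b=\chi$ that makes the total integral of $b$ equal to $1/m$. During this profile $y=\chi-2\zeta$, so $\rho|y|>|b|$.

*Step 3: adding a stage.* Suppose $j-1$ stages and an input of integral $M=m^{-(j-1)}$ have been constructed. Add a stage with a small rate $\alpha_j=\alpha$. On the existing time interval $z_j=O(\alpha)$, so all earlier strict inequalities persist.

Append a rest $b=0$ of length $\alpha^{-1/2}$, ending at $t_*$. The earlier stages become exponentially small, and each has static gain $-1$. Hence

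$$z_j(t_*)=\alpha\int_0^{t_*}e^{-\alpha(t_*-t)}v_{j-1}\,dt=\alpha\big((-1)^{j-1}M+o(1)\big).$$

In particular, (H1) holds at the end of the rest.

Now apply $b=\alpha M\chi(\alpha(t-t_*))$ with $\Theta=1/m-1$. This input starts at zero and has Lipschitz constant $O(\alpha^2)$. Thus $v_{j-1}=(-1)^{j-1}b+O(\alpha^2)$ and, uniformly on this interval,

$$y=(-1)^{j-1}\alpha M\big(\chi-2\zeta+o(1)\big).$$

By (11), $\rho|y|>|b|$ for small $\alpha$. The total integral of $b$ is now $m^{-j}$.

Continue up to $j=r$. Then replace each profile by its averages over a fine partition. This preserves the integral and the strict inequalities.

*Step 4: closing the cycle.* Extend the input by zero, and let $\tilde z,\tilde g$ be the response from the zero state. For large $T$ put

$$z^\circ(t)=\sum_{k\ge0}\gamma^{-k}\tilde z(t+kT),\qquad 0\le t\le T .$$

This is a response to $b$, and $z^\circ(T)=\gamma z^\circ(0)$. As $T\to\infty$, $z^\circ-\tilde z\to0$ uniformly, so the earlier inequalities persist.

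After the last discharge, $\tilde g$ is an exponential polynomial with real negative exponents. It is not identically zero, by (H1). Hence $|\tilde g|$ is eventually strictly decreasing, and $g^\circ(0)$ has the sign of $\tilde g(T)/\gamma$. Choose the sign of $\gamma$ so that $g^\circ(0)>0$. This gives (H2) at $0$ and (H1) at $T$. ∎

### C. Realizing the cycle through the trigger

The uncertainty cannot set $\hat x_1$ directly. The next lemma shows that it can make the trigger do so at negligible cost.

**Lemma 5.** *Fix $\mu\le1/4$, the rates $\alpha_j$, numbers $h,\lambda\le1$, and constants $C\ge1$, $\beta>0$. For all small $\theta$, and then all small $\varepsilon$, the following holds. Suppose that at some time*

$$|x_1|,\ |\hat x_1|,\ \|z\|,\ \|\hat z\|\le C,\qquad 1/C\le\eta\le C,\qquad \rho|y|-|\hat x_1|\ge1/C .$$

*Then, for any $|a|\le C$, an admissible piecewise continuous $w$ leads to an event at which $x_1=a$. The duration of this manoeuvre, the integral of $|x_1|$ over it, and the change in $\eta$ are each at most $\beta$ in modulus.*

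*Proof.* Let $H=\eta/\theta$ at the start. Define the odd map

$$\mathcal T(s)=\begin{cases}(s-1)/(1-\mu),&0<s\le1,\\ (s-1)/(1+\mu),&s\ge1.\end{cases}$$

If $w=0$ and $\hat x_1=sH$, then $x_1$ moves at the constant velocity $-sH/\varepsilon$. It meets the condition $|\hat x_1-x_1|=H+\mu|x_1|$ at $x_1=H\mathcal T(s)$.

Put $\bar s=\mathcal T(1/(1-\mu))=\mu/(1-\mu^2)\le4/15$ and $k=\bar s+(1-\mu)/2$. Let $\bar\kappa=\min\{1/10,\beta/(4C)\}$.

*The ideal map.* Orbits of $\mathcal T$ that start in $|s|\le1/(1-\mu)$ stay there, until they hit zero. A point of this interval with $|s|>1$ is mapped into $|s|\le\bar s<1$. Hence the product of two consecutive slopes is at least $1/(1-\mu^2)>1$.

Consider $\psi_i(\kappa)=\mathcal T^i(\bar s/(1-k\kappa))$ on $(0,\bar\kappa)$. If no $\psi_i$ had a zero, all of them would be continuous and increasing, and the lengths of their ranges would be unbounded. This is impossible. Let $l$ be the first index for which $\psi_l$ has a zero. Then $\psi_l$ is continuous and strictly increasing. Choose $\kappa_1<\kappa_2$ with

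$$\psi_l(\kappa_1)<0<\psi_l(\kappa_2).$$

On $[\kappa_1,\kappa_2]$, the functions $\psi_i$ with $i<l$ are bounded away from zero. These choices depend only on $\mu$ and $\bar\kappa$.

*The manoeuvre.* By symmetry assume $y>0$. Fix $\kappa\in[\kappa_1,\kappa_2]$. Below, $O(1)$ is bounded independently of $\theta$ and $\varepsilon$, and $o(1)$ tends to zero with $\varepsilon$ for fixed $\theta$. Both are uniform in $\kappa$ and the initial data.

1. Apply $w=\hat x_1+1/(2C)$ until the first event, which occurs at $x_1=H/(1-\mu)+O(1)$. This is admissible because $x_1$ increases while $g$ changes by $o(1)$.
2. Apply $w=0$. The second event occurs at $x_1=\bar sH+O(1)$.
3. Continue with $w=0$ until $x_1=-H/2$. Pause there for time $\theta\kappa$ by taking $w=\hat x_1$. This is admissible since $\rho/2>\bar s$. The pause lowers $\eta/\theta$ to $(1-k\kappa)H+O(1)$. No event occurs, since $\bar s+1/2<1-k\bar\kappa$.
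4. Apply $w=0$ for $l$ further events. The $i$-th occurs at $x_1=(1-k\kappa)H\psi_i(\kappa)+O(1)$.

The error terms are justified as follows. Each moving leg has $|x_1|=O(H)$ and duration $o(1)$, so it changes $z$ and $\eta/\theta$ by $o(1)$. The pause contributes at most $\bar\kappa C/2$ to $\int|x_1|$. Thus $z$ stays $O(1)$, which gives $\|x\|=|x_1|+O(1)$ and $\|e\|=|e_1|+O(1)$. The three bounds by $\beta$ follow from the same estimates and the choice of $\bar\kappa$.

Near each event, $|e_1|/\|e\|\ge1/2>\mu$ and $|e_1|$ increases at a speed of order at least $1/\varepsilon$. Meanwhile $\dot z$ and $\dot\eta/\theta$ are bounded independently of $\varepsilon$. Every crossing in (5) is therefore transversal, and the final value of $x_1$ is continuous in $\kappa$. For small $\theta$, this value is below $-C$ at $\kappa_1$ and above $C$ at $\kappa_2$. It therefore equals $a$ for some $\kappa$. ∎

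*Proof of Theorem 2.* Take the cycle of Lemma 4 and define

$$\dot\eta^\circ=\mu|b|-|a-b|,\qquad \eta^\circ(0)=\int_0^T(\mu|b|-|a-b|).$$

Then $\eta^\circ(T)=2\eta^\circ(0)$. By (H3), on $[0,T]$,

$$\eta^\circ\ge\mu m^{-r}-38\delta\ge60m-57m>0 .$$

Measure $z$ in the norm $(\sum_jz_j^2/\alpha_j)^{1/2}$, which the unforced cascade does not increase. Fix $\omega>0$ so small that errors of size $3\omega$ in $z^\circ$ and $\eta^\circ$ preserve (H1), (H2), $\eta^\circ>0$ and $z^\circ(0)\neq0$, with uniform margins. Choose $C$ in Lemma 5 to cover these margins and all reference values.

Suppose a cycle starts with $x_1=\hat x_1=0$, $\|\hat z\|\le C$, and errors at most $\omega$ in $z$ and $\eta$. At each time $s_i$ proceed as follows.

1. Use Lemma 5 to reach $x_1=\hat x_1=a_i$. Its margin condition is (H1) for the preceding interval, or $g^\circ(0)\ne0$ when $i=0$.
2. If $b_i\ne a_i$, move $x_1$ to $b_i$ with $w=a_i\pm1/(2C)$. This takes time $O(\varepsilon)$ and is admissible by (H2).
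3. Hold $x_1$ constant until $s_{i+1}$ with $w=a_i$. This is admissible by (H1), or trivially if $a_i=0$.

For small $\theta$, no event occurs in items 2 and 3, because $\|e\|$ is bounded and $\eta$ is bounded below.

Over one cycle, $\int|x_1-b|=O(\beta+\varepsilon)$. During the holds, $\dot\eta-\dot\eta^\circ=O(h+\lambda)$. Choose $\beta,h,\lambda$ small, with $h$ as in Lemma 3. Then choose $\theta$, and finally $\varepsilon$. With these choices both errors stay below $2\omega$, which justifies all the steps above.

At time $T$, apply the symmetry $(x,\hat x,\eta)\mapsto(x/\gamma,\hat x/\gamma,\eta/2)$ of the closed loop. It restores the starting assumptions, with errors at most $\omega$. The construction can therefore be repeated indefinitely, starting from $x(0)=(0,hz^\circ(0))$ and $\eta(0)=\eta^\circ(0)$. It keeps $\gamma^{-k}z(kT)$ within $\omega$ of $z^\circ(0)$, which is the claimed growth. The parameter signal is $p=w/(\rho y)$ where $w\neq0$, and $p=0$ elsewhere. ∎

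### D. Guideline for the selection of design parameters

The dwell-time bound in Theorem 5 of [1] suggests taking $\theta\le1/(L_1-\lambda)$, where $L_1=\|A+B\phi+BK\|$. The stability claim of [1] has no such restriction, and the construction above has $\theta$ much larger than $\varepsilon$. One may therefore hope that a small $\theta$ repairs the rule. It does not when $n\ge3$.

**Theorem 3.** *For each $n\ge3$ there is a constant $C_n$ with the following property. If $m>0$ and $C_nm^{n-1}\le\mu\le m/C_n$, there are an $n$-dimensional design with $\mu_s=m$ and numbers $\lambda,\theta_0>0$ such that, for every $\theta\in(0,\theta_0]$, some admissible $\phi$ produces an unbounded solution with $\eta(0)=0$.*

*Proof.* See Appendix B. ∎

**Remark 1.** Restoring the squares does repair the rule. Replace $\mu\|x\|-\|e\|$ by $\mu^2\|x\|^2-\|e\|^2$ in both lines of (5). By (3),

$$\dot V\le-\frac{q}{2\mu_s^2}\big(\mu_s^2\|x\|^2-\|e\|^2\big).$$

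So $V+q\eta/(2\mu_s^2)$ decays exponentially for every $\mu<\mu_s$. This is Girard's construction [3].

## V. Examples and comparisons

The following values come from Theorem 2, not from simulation.

*Example 1.* Take $n=2$ and $\mu_s=0.01$. There is a planar design for which (5) diverges at $\mu=0.006$. The static rule stabilizes the same design at every $\mu<0.01$. This contradicts Theorem 4 of [1].

*Example 2.* Take $n=10$ and again $\mu_s=0.01$. There is a design for which (5) diverges already at $\mu=6\times10^{-19}$.

**Table I.** Guaranteed thresholds for $n\ge2$ and $\mu_s\le1/16$.

| Rule | Uncertainty | Safe for every design |
|---|---|---|
| Static [1], [2] | time-varying | $\mu<\mu_s$ |
| Dynamic, squared norms [3] | time-varying | $\mu<\mu_s$ |
| Dynamic, unsquared norms | constant | $\mu<\mu_s/n$ |
| Dynamic, unsquared norms | time-varying | $\mu\le(10^{-5}\mu_s)^n$, but not $\mu=60\mu_s^n$ |

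By (7), any diverging example must have $\operatorname{cond}S\ge(\mu_s/\mu)^2$. A large loss therefore requires an ill-conditioned design. There is no conflict with the convergent simulations reported in [1].

## VI. Conclusion

Under time-varying matched uncertainty and for small $\mu_s$, the largest threshold that is always safe for the unsquared dynamic rule is $\mu_s^n$, up to a factor exponential in $n$. It is positive regardless of conditioning, but for $n\ge2$ it is not a fixed fraction of the static threshold.

The constants have not been optimized. When $\theta$ is required to be arbitrarily small and $n\ge3$, the results place the exponent between $n-1$ and $n$ without determining it. The sharpness of the factor $1/n$ for constant uncertainty, and the unmatched case, are not addressed.

## Appendix A: Proof of Lemma 2

*Step 1: coordinates.* By a unitary change of basis, take $G$ lower triangular, with the numbers $d_i=M_{ii}=-2\operatorname{Re}G_{ii}$ ordered as $d_1\ge\dots\ge d_n>0$. Let $P_i$ project onto the first $i$ coordinates, so that $P_iG=P_iGP_i$. For $0\le j\le n$ put

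$$c=\frac\delta{512},\qquad \tau_j=\sum_{i\le j}\frac1{d_i},\qquad a_j=\sum_{i>j}d_i,\qquad I_j=\Big[\frac{\tau_j}c,\frac c{a_j}\Big].$$

Here $I_n$ is unbounded, and some $I_j$ may be empty. The nonempty ones are disjoint. Define

$$\ell(t)=1+\int_0^t|\xi|_N,\qquad \Psi=\ell^2+t\|\xi\|^2/\delta .$$

By (8),

$$\dot\Psi\le2\ell|\xi|_N-t|\xi|_N^2+\|\xi\|^2/\delta\le\Psi/t. \tag{12}$$

The hypothesis on $\xi(0)$ gives $\|\xi(0)\|^2\le a_0$, and so $\int_0^\infty|\xi|_N^2\le a_0/\delta$. Consequently, on $I_0$,

$$\Psi\le(1+512^{-1/2})^2+512^{-1}\le1.1 .$$

*Step 2: fast and slow parts.* Fix $j\ge1$. Write $\tau=\tau_j$, $a=a_j$, $f=P_j\xi$ and $s=\xi-f$. The slow block of $M$ has trace $a$. Hence $|s|_M\le\sqrt a\|s\|$ and $\|s(0)\|\le\sqrt a$.

Triangularity gives $s^*Gf=-s^*Mf$. Together with (8), this yields

$$\tfrac12\tfrac d{dt}\|s\|^2\le2|s|_M|f|_M\le2\sqrt a\|s\|\big(|\xi|_N+\sqrt a\|s\|\big).$$

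By Gronwall's inequality,

$$\|s(t)\|\le3\sqrt a\,\ell(t)\qquad\text{for } at\le c. \tag{13}$$

For the fast part, use $|f|_N^2\ge\frac12|\xi|_N^2-|s|_M^2/\delta$ to obtain

$$\tfrac d{dt}\|f\|^2\le-\delta|f|_N^2+2|f|_M|s|_M\le-\frac\delta4|\xi|_N^2+\frac3\delta|s|_M^2. \tag{14}$$

Let $E_i=\|P_i\xi\|^2$. Then

$$\dot E_i\le-\tfrac12|P_i\xi|_M^2+2|\xi|_N^2,\qquad d_i|\xi_i|^2\le2|P_i\xi|_M^2+2|P_{i-1}\xi|_M^2 .$$

So $Z=\sum_{i\le j}4(E_i+E_{i-1})/d_i$ satisfies

$$0\le Z\le8\tau\|f\|^2,\qquad \dot Z\le-\|f\|^2+16\tau|\xi|_N^2 .$$

Put $W=\|f\|^2+\delta Z/(128\tau)$, so that $\|f\|^2\le W\le2\|f\|^2$. On $I_j$ we have $\delta/(256\tau)\ge2/t$. Hence (13) and (14) give

$$\dot W\le-\frac\delta8|\xi|_N^2-\frac2tW+\frac{27a^2}\delta\ell^2\qquad\text{on } I_j. \tag{15}$$

*Step 3: bounded growth on $I_j$.* Let $t_1<t_2$ lie in $I_j$, and write $\Psi_1=\Psi(t_1)$ and $\ell_2=\ell(t_2)$. Multiply (15) by $t^2/\delta$ and integrate. For $t\in[t_1,t_2]$,

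$$\frac{t^2W(t)}\delta+\frac18\int_{t_1}^t t'^2|\xi|_N^2\,dt'\le2t_1\Psi_1+9(a/\delta)^2t^3\ell_2^2. \tag{16}$$

By Cauchy–Schwarz,

$$\int_{\max(t_1,t/2)}^t|\xi|_N\le4\sqrt{t_1\Psi_1/t}+9(at/\delta)\ell_2 .$$

Sum this over the values $t=2^{-k}t_2$, $k\ge0$, that exceed $t_1$. The result is $\ell_2\le15\sqrt{\Psi_1}+\frac{18}{512}\ell_2$, so $\ell_2\le16\sqrt{\Psi_1}$. By (13) and (16),

$$t_2\|\xi(t_2)\|^2/\delta\le2\Psi_1+9(512^{-2}+512^{-1})\ell_2^2\le7\Psi_1 .$$

Thus $\Psi(t_2)\le17^2\Psi(t_1)$, however long $I_j$ is.

*Step 4: the remaining times.* Let $\mathcal E$ be the set of $t>0$ lying in no $I_j$. For $t\in\mathcal E$, let $j$ be the number of indices with $d_it\ge1$. Then

$$\sum_i\min\{d_it,1/(d_it)\}=\tau_j/t+a_jt>c .$$

Hence $\sum_i\min\{d_it,1/(d_it),c\}\ge c$ on $\mathcal E$. Each summand has integral $2c(1+\ln(1/c))$ with respect to $dt/t$. Therefore

$$\int_{\mathcal E}\frac{dt}t\le2n\big(1+\ln(1/c)\big).$$

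Use (12) on $\mathcal E$ and Step 3 on $I_1,\dots,I_n$. This gives

$$\ell(\infty)^2\le1.1\cdot17^{2n}\exp(2n)\,(512/\delta)^{2n}\le(25000/\delta)^{2n}.\qquad∎$$

## Appendix B: Proof of Theorem 3

Use the plant (10) with the design of Lemma 3. Put $\sigma=\mu/m$. Taking $C_n$ large makes $\sigma$ and $m$ as small as needed. The constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $n$. Take

$$\alpha_j=L^{2(r-j)}\ (1\le j\le r),\qquad \alpha_0=1/\varepsilon\ge L^{2r},\qquad \theta_0=\sigma\varepsilon .$$

For fixed $m$ and $\mu$, $o(1)$ denotes a quantity made arbitrarily small by taking $L$ large, then $h$ and $\lambda$ small, and then $\varepsilon$ small.

*Step 1: a linear estimate.* Put $Y=(x_1,z_1,\dots,z_r)$ and $X_i=Y_i/\alpha_i$ for $0\le i\le r$. For constant $p$, the loop is

$$\dot X=N_pY+d,\qquad \|N_p\|\le C,\qquad d=(-e_1,0,\dots,0).$$

Let $\mathcal I$ be an interval starting at $t_*$ with $\alpha_0|\mathcal I|\ge1$. For an arbitrary input $d$,

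$$\int_{\mathcal I}\|Y\|\le\frac Cm\Big(\Lambda+\int_{\mathcal I}\|d\|\Big),\qquad \Lambda=\sum_i\min\{1,\alpha_i|\mathcal I|\}\,|X_i(t_*)|. \tag{17}$$

Indeed, each stage has $L_1$ gain at most $3$. So the initial states and inputs of the stages add to $z$ and $y$ signals of $L_1$ norm at most $C(\Lambda+\int\|d\|)$. Their contribution to $\rho py$, the input $d_0$, and the impulse $X_0(t_*)$ all enter the equation for $x_1$. By (9), the $L_1$ gain from there to $x_1$ is at most $n/m$. This proves (17).

For the actual loop, (6) and (17) give, for small $\sigma$,

$$\int_{\mathcal I}\|Y\|\le\frac Cm\big(\Lambda+\eta(t_*)\big),\qquad \sup_{\mathcal I}\eta+\int_{\mathcal I}\|e\|\le C\big(\eta(t_*)+\sigma\Lambda\big). \tag{18}$$

Call a nonzero state *ready* if

$$\sum_{i<r}|X_i|+\eta\le\sqrt\sigma\,m\,|X_r|.$$

We steer a ready state to another one with $|X_r|$ at least doubled. By homogeneity and symmetry, start at time $0$ with $X_r=(-1)^{r-1}$. Assume also that all past values of $X$ are bounded by $L$. This assumption is recovered at the end.

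*Step 2: collecting credit.* Take $\rho p=(-1)^r/3$. The functions

$$\bar x_1=\tfrac12e^{-t/2},\qquad \bar z_i=(-1)^{i-1}\bar x_1\ (i<r),\qquad \bar z_r=(-1)^{r-1}e^{-t/2}$$

satisfy $\dot X=N_pY$ up to a defect $o(1)$. Apply (17) to $Y-\bar Y$ on $[0,1]$, and bound $\int\|e\|$ by (6). This gives

$$\int_0^1\big(\|Y-\bar Y\|+\|e\|\big)\le C\sqrt\sigma .$$

Stop at a time when the integrand is at most $C\sqrt\sigma$. At that time $|y|=3\hat x_1+O(\sqrt\sigma)$. We may therefore move $x_1$ toward $\hat x_1$, with $w=\hat x_1\pm c$, until the two coincide, possibly through an event. This takes time $O(\varepsilon)$. Call the common value $a$, so that $a\asymp1$.

Now hold $x_1=a$ for unit time, with $w=a$. At time $s$ into the hold, $|y|=a(1+2e^{-s})+O(\sqrt\sigma)$. Thus $\rho|y|-a\ge c$, and the hold is admissible. Since $\|e\|=h\|\hat z-z\|=o(1)$, no event occurs. The credit $\eta_1$ at the end satisfies $c\mu\le\eta_1\le1$.

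*Step 3: spending it.* Restart the clock and take $p=1$. Let $\omega=\pm(x_1-a)$, with the sign of $y(0)$. Then

$$\varepsilon\dot\omega=c_1+\rho\omega\pm\rho\big(g(t)-g(0)\big),\qquad c_1\asymp1 .$$

Here $|g(t)-g(0)|\le C_L(t+\int_0^t|\omega|)$, with $C_L$ independent of $\varepsilon$. For $t\le\sqrt\varepsilon$ and until the next event, $\omega$ therefore stays positive, and

$$\varepsilon\omega=(1+o(1))\int_0^t(c_1+\rho\omega),\qquad \eta=\eta_1-(1-\mu)\int_0^t\omega+o(1).$$

The first relation forces exponential growth at a rate of order $1/\varepsilon$. Since $\eta\ge0$, an event occurs before time $\sqrt\varepsilon$. At that event $\eta=\theta(1-\mu)\omega+o(1)$. As $\theta\le\sigma\varepsilon$, we obtain

$$|X_0|\asymp\eta_1,\qquad |X_i|\le C\eta_1\ (0<i<r),\qquad |X_r|\le C,\qquad \eta\le C\sigma\eta_1 .$$

*Step 4: amplification.* Put $M_j=\eta_1m^{-j}$. Suppose that, for some $0\le j<r$, at a time $t_*$,

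$$\begin{gathered}X_i=o(1)\ (i<j),\qquad |X_j|\asymp M_j,\qquad |X_i|\le CM_j\ (j<i<r),\\ |X_r|\le C(1+M_j),\qquad \eta\le C\sigma M_j .\end{gathered} \tag{19}$$

Step 3 gives this for $j=0$. Apply $p=(-1)^j$ for time at most $L/\alpha_j$. Then $\Lambda\le CM_j$, so (18) gives

$$\int\|Y\|\le CM_{j+1},\qquad \sup\eta+\int\|e\|\le C\sigma M_j .$$

By averaging, there is a time in this interval at which $\sum_{i\le j}|X_i|\le CM_{j+1}/L=o(1)$. Stop there. For $i>j$ we have $\int|z_i|\le\sup|X_i|/L=o(1)$.

Write $[X_i]$ for the increment of $X_i$ over this phase. Integrating (10) gives

$$[X_0]=-\int x_1+\rho p\int y-\int e_1,\qquad \int v_i=-\int v_{i-1}+2[X_i].$$

Also $\int y=\int v_j+o(1)$. It follows that

$$\delta\int x_1+\int e_1=o(1)+\begin{cases}X_0(t_*),&j=0,\\-2\rho pX_j(t_*),&j\ge1.\end{cases}$$

Hence $|\int x_1|\asymp M_{j+1}$. For each $i>j$,

$$[X_i]=\int v_j+o(1)=\pm\int x_1+O(M_j),$$

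which has modulus $\asymp M_{j+1}$. This proves (19) for $j+1$ when $j+1<r$.

After the phase $j=r-1$, note that $M_r\ge c\mu m^{-r}\ge cC_n$. For large $C_n$ we therefore have

$$|X_r|\asymp M_r,\qquad |X_r|\ge2,\qquad \sum_{i<r}|X_i|+\eta\le C\sigma m|X_r| .$$

For small $\sigma$, the state is ready again. During the cycle $\|X\|\le CM_r$, so for large $L$ the bound on past values also holds after rescaling. Starting from $X=(0,\dots,0,1)$ and $\eta=0$, and repeating the cycle, gives an unbounded solution. ∎
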